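\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Xr}{X_{\mathrm{rep}}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\an}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{A sharp error bound for the proxy surface method for 3D Laplace problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xing and Chow bounded the error of the proxy surface method for the 3D Laplace kernel on concentric spheres with radius ratio $\rho<1$, assuming that the proxy points form a quadrature rule of degree $2c$. Their bound is $c+1$ times the root mean square error at the proxy points, plus $c+2$ times a multipole remainder. Under the same assumptions, we replace the factor $c+2$ by $C/\sqrt{1+c(1-\rho)}$, with $C$ an absolute constant, and keep the first term unchanged. With this first term, no choice of points on the proxy sphere improves the new factor by more than an absolute constant, for any $c$ and $\rho$. We also prove a maximum norm bound for convex proxy surfaces, such as cubes, which requires only that the proxy points be sufficiently dense.
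\end{abstract}

\end{frontmatter}

\section{Introduction}

Hierarchical matrix algorithms repeatedly compress kernel blocks $K(X_0,Y_0)$ that couple a cluster $X_0$ to a large set $Y_0$ of distant points. The proxy surface method \cite{MR,HG} does this without forming the block. It computes an interpolative decomposition (ID) of $K(X_0,Y_p)$, where $Y_p$ is a small set on a surface around the cluster, and reuses the result for $Y_0$. An error analysis must therefore transfer accuracy from $Y_p$ to the whole far field.

For the 3D Laplace kernel and concentric spheres with radius ratio $\rho$, this was done by Xing and Chow \cite{XC}. If $Y_p$ is an equal-weight quadrature rule of degree $2c$, their bound consists of the proxy error multiplied by $c+1$ and a multipole remainder multiplied by $c+2$. Their experiments led them to suggest that a sharper bound may exist. Fikl and Kl\"ockner \cite{FK} later developed a multipole-based error model for a complete direct solver. For kernels on the complex plane, contour integral analyses are given in \cite{YXY,LX}.

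In this paper, we show that the correct factor in front of the multipole remainder is
\[
\frac{1}{\sqrt{1+c(1-\rho)}},
\]
up to absolute constants. For fixed $\rho$, this improves the second term of the bound in \cite{XC} by a factor of order $c^{3/2}$. The upper bound holds for every positive quadrature rule of degree $2c$. The lower bound holds for every point set on the proxy sphere, of any size, when the coefficient of the proxy error is kept at $c+1$. We do not compute the absolute constants, so we also prove the explicit factor $1+\sqrt{2/(1-\rho)}$. In the reference test of \cite{XC}, where $\rho=1/2$ and $c=30$, this is $3$ instead of $32$. Finally, we give a bound for sufficiently dense point sets on convex proxy surfaces.

\section{Background}

Let $K(x,y)=1/|x-y|$, and let $X_0\subset\mathcal X$ and $Y_0\subset\mathcal Y$ be finite subsets of two separated domains. The proxy points $Y_p$ lie on $\Gamma=\partial\mathcal Y$. An ID \cite{CGMR,GE} of $K(X_0,Y_p)$ consists of a subset $\Xr\subset X_0$ and a matrix $U$ with
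\begin{equation}\label{eq:proxy}
K(X_0,Y_p)\approx UK(\Xr,Y_p).
\end{equation}
The proxy surface method uses the same $\Xr$ and $U$ in
\begin{equation}\label{eq:target}
K(X_0,Y_0)\approx UK(\Xr,Y_0).
\end{equation}
If $u_i^T$ is the $i$th row of $U$, the row errors of these two approximations are the vectors $e_i(Y_p)$ and $e_i(Y_0)$, where
\[
e_i(y)=K(x_i,y)-u_i^TK(\Xr,y).
\]
As in \cite{XC}, nothing is assumed about how $\Xr$ and $U$ were found.

Except in Section~\ref{sec:convex}, $\mathcal X$ is the open ball $B(0,r_1)$, $\mathcal Y=\mathbb R^3\setminus B(0,r_2)$, and $\rho=r_1/r_2\in(0,1)$. The result of \cite{XC} is that, if the equal-weight rule on $Y_p$ is exact for polynomials on $\Gamma$ of degree at most $2c$, then for $y\in\mathcal Y$,
\begin{equation}\label{eq:old}
|e_i(y)|\le (c+1)\frac{\|e_i(Y_p)\|_2}{\sqrt{|Y_p|}}
+(c+2)\frac{1+|\Xr|\,\|u_i\|_\infty}{r_2-r_1}\,\rho^{c+1}.
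\end{equation}

The operator behind \eqref{eq:old} is Sloan's hyperinterpolation \cite{Sloan}. Its uniform norm has exact order $\sqrt c$ \cite{SW,Reimer}. Combining this fact with Chebyshev approximation of the kernel replaces $c+2$ by $O(1)$ for fixed $\rho$. This is the best consequence of earlier results that we know of, and it is too large by a factor of order $\sqrt c$. To remove that factor, we have to follow how the quadrature rule aliases high degrees into low degrees, in both position and direction.

\section{Main result}

We allow unequal weights. Given weights $\nu_j>0$ on $Y_p=\{y_j\}$ with sum $1$, write
\[
\|F\|_\nu=\Big(\sum_j\nu_j|F(y_j)|^2\Big)^{1/2},\qquad W_i=1+\|u_i\|_1 .
\]
Note that $W_i\le 1+|\Xr|\,\|u_i\|_\infty$, and that $\|e_i\|_\nu=\|e_i(Y_p)\|_2/\sqrt{|Y_p|}$ for equal weights.

\begin{proposition}\label{prop}
There is an absolute constant $C_0$ with the following property. Let $c\ge0$ be an integer, and suppose that $\sum_j\nu_jp(y_j)$ equals the mean of $p$ over $\Gamma$ for every polynomial $p$ of degree at most $2c$. Then
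\begin{equation}\label{eq:main}
|e_i(y)|\le (c+1)\|e_i\|_\nu+\gamma\,\frac{W_i}{r_2-r_1}\,\rho^{c+1},\qquad y\in\mathcal Y,
\end{equation}
where $\gamma=\min(\gamma_1,\gamma_2)$ and
\[
\gamma_1=1+\sqrt{\min\Big(c+1,\frac{2}{1-\rho}\Big)},\qquad
\gamma_2=\frac{C_0}{\sqrt{1+c(1-\rho)}} .
\]
\end{proposition}

Since $\gamma_1\le c+2$, this bound is never worse than \eqref{eq:old}. The proof occupies the next three subsections. Throughout, $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ are absolute.

\subsection{Reduction to the sphere and the factor $\gamma_1$}

By scaling, take $r_2=1$, so that $\Gamma=\Sp$. Since $e_i$ is harmonic in $\mathcal Y$ and vanishes at infinity, it suffices to consider $y\in\Sp$. Let $\sigma$ be the normalized surface measure, let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma)$, and put $\nu=\sum_j\nu_j\delta_{y_j}$. We write $F_l$ for the spherical harmonic component of degree $l$ of a function $F$, and $P_l$ for the Legendre polynomial.

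A unit charge in $\mathcal X$ has the same potential on $\Sp$ as its Poisson measure on the sphere of radius $\rho$, which is a probability measure. Hence $e=e_i/W_i$ has the form
\begin{equation}\label{eq:mu}
e=\sum_{l\ge0}\rho^l\mu_l,\qquad \mu_l(y)=\int_{\Sp}P_l(x\cdot y)\dd\mu(x),
\end{equation}
where $\mu$ is a real measure of total variation at most $1$.

Let $L$ be the orthogonal projection in $L^2(\nu)$ onto the polynomials of degree at most $c$. By exactness,
\begin{equation}\label{eq:L}
\int (LF)\,p\dd\sigma=\int Fp\dd\nu\quad(\deg p\le c),\qquad \|LF\|_\sigma\le\|F\|_\nu .
\end{equation}
The addition theorem gives $|F_l(y)|\le\sqrt{2l+1}\,\|F_l\|_\sigma$. In particular $|Le(y)|\le(c+1)\|e\|_\nu$, which is the first term of \eqref{eq:old}.

Consider the Sonin-type functions (compare \cite[\S7.3]{Szego})
\[
S_l(t)=P_l(t)^2+\frac{(1-t^2)P_l'(t)^2}{(l+1)^2}.
\]
The identities $(1-t^2)P_l'=l(P_{l-1}-tP_l)$ and $(1-t^2)P_{l-1}'=l(tP_{l-1}-P_l)$ give $S_{l-1}=P_l^2+(1-t^2)(P_l')^2/l^2\ge S_l$ on $[-1,1]$. Thus $P_l^2\le S_c$ for all $l\ge c$. The polynomial $S_c$ has degree at most $2c$, and its mean is $\frac1{2c+1}(1+\frac c{c+1})=\frac1{c+1}$. Exactness and Minkowski's inequality therefore give
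\[
\|\mu_l\|_\nu\le(c+1)^{-1/2},\qquad l\ge c.
\]

For $j\ge1$, exactness also shows that $L\mu_{c+j}$ contains only degrees $l$ with $c-j<l\le c$. The sum of $2l+1$ over these degrees is at most $(c+1)\min(2j,c+1)$. Consequently,
\[
|e(y)-Le(y)|\le\sum_{j\ge1}\rho^{c+j}\Big(1+\sqrt{\min(2j,c+1)}\Big)\le\gamma_1\frac{\rho^{c+1}}{1-\rho},
\]
by Jensen's inequality for the weights $(1-\rho)\rho^{j-1}$. This proves \eqref{eq:main} with $\gamma_1$. A similar degree-by-degree use of exactness appears in \cite{HouGao}, for mean square errors in the method of fundamental solutions.

\subsection{Wave packets}

Put
\[
H=\Big\lfloor\frac1{1-\rho}\Big\rfloor,\qquad s=\frac1H,\qquad q=\rho^H,\qquad
\kappa=\frac cH,\qquad T=\sqrt{cH}=H\sqrt\kappa .
\]
Then $\frac12\le H(1-\rho)\le1$ and $q\le\min(\rho,\ee^{-1/2})$. If $H\ge2$, then also $\log(1/\rho)\le2/H$. In this subsection we assume $\kappa\ge60$, so that $H\le T\le c$.

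We identify $g\in SO(3)$ with its columns $g_1,g_2,g_3$, and $\mathrm dg$ denotes the Haar probability measure. For $x\in\Sp$, define
\begin{gather*}
p_{l,g}(x)=\ee^{-ls}P_l\big(x\cdot(g_1\cosh s+\ii g_2\sinh s)\big),\qquad
b_g(x)=x\cdot(g_1+\ii g_2),\\
\an x_g=1+H|x-g_1|+T|x\cdot g_3| .
\end{gather*}
By analytic continuation of the addition theorem, $p_{l,g}$ is a spherical harmonic of degree $l$. For a polynomial $A(w)=\sum_la(l)w^l$, put
\[
\Psi_g[A]=\frac{\sqrt\kappa}{H}\sum_la(l)\,p_{l,g}.
\]
We call $A$ \emph{admissible} if $a$ is supported on at most $2H$ consecutive integers, all at least $c/2$, and its finite differences satisfy $|\Delta^ra|\lesssim H^{-r}$ for $0\le r\le20$.

For admissible $A$, the function $\Psi_g[A]$ is a wave packet of length $1/H$ and width $1/T$. Generating beams from complex source points is an idea of Deschamps \cite{Des}. The scaling and the almost-diagonal estimate below are modeled on wave packet methods for the wave equation \cite{Smith,CD}. The first lemma proves the localization. It also shows that a combination of packets of different degrees can be made small at a prescribed point.

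\begin{lemma}\label{lem:packet}
Let $A$ be admissible, let $j\ge1$ and $0\le r\le6$ be integers, and let $x_0\in\Sp$. Then
\[
\Big|\Psi_g\big[A(w)\big(w^{2jH}-b_g(x_0)^{2jH}\big)^r\big](x)\Big|
\lesssim j^r\big(\kappa^{-1}+H|x\times x_0|\big)^r\an x_g^{-14}.
\]
\end{lemma}

\begin{proof}
Write $\xi_n=x\cdot g_n$ for $n=1,2,3$. Since $\xi_1^2+\xi_2^2\le1$, there are $\tau\in[0,s]$ and $\vartheta\in[-\pi,\pi]$ with $\xi_1\cosh s+\ii\xi_2\sinh s=\cosh(\tau+\ii\vartheta)$, that is,
\begin{equation}\label{eq:coord}
\xi_1=\frac{\cosh\tau}{\cosh s}\cos\vartheta,\qquad \xi_2=\frac{\sinh\tau}{\sinh s}\sin\vartheta .
\end{equation}
With $z_\pm=\ee^{-s\pm(\tau+\ii\vartheta)}$, Laplace's integral for $P_l$ \cite[\S4.8]{Szego} reads
\begin{equation}\label{eq:laplace}
p_{l,g}(x)=\frac1\pi\int_0^\pi\Big(z_+\cos^2\frac\varphi2+z_-\sin^2\frac\varphi2\Big)^l\dd\varphi .
\end{equation}
We claim that $p_{l,g}(x)=\int w^l\dd\omega(w)$ for all $l$, where $\omega$ is a complex measure on the closed unit disk with
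\begin{equation}\label{eq:mass}
\int|w|^{c/4}\dd|\omega|\lesssim\kappa^{-1/2},
\end{equation}
and where, on the support of $\omega$ and with $\eta=1-|w|$,
\begin{equation}\label{eq:supp}
s-\tau\lesssim\eta,\qquad |\vartheta|\lesssim|1-w|,\qquad |w-\ee^{\ii\vartheta}|\lesssim\eta\,(1+H|\vartheta|).
\end{equation}

If $|\sin\vartheta|\le s$, take the measure given by \eqref{eq:laplace}. The triangle inequality gives $\eta\gtrsim(s-\tau)+s\sin^2(\varphi/2)$, which implies \eqref{eq:mass}. Since $|z_+-z_-|\lesssim s$, we also get $|w-\ee^{\ii\vartheta}|\lesssim\eta\le|1-w|$. This proves \eqref{eq:supp}.

If $|\sin\vartheta|>s$, write \eqref{eq:laplace} as
\[
\frac1\pi\int_{z_-}^{z_+}\frac{w^l\dd w}{\sqrt{(z_+-w)(w-z_-)}}
\]
and move the path to the other two sides of the triangle with vertices $z_-,0,z_+$. The points $w=tz_\pm$, $0<t<1$, are separated from $z_\mp$ by the real axis, so $|w-z_\mp|\gtrsim s$. Hence $\mathrm d|\omega|\lesssim(s(1-t))^{-1/2}\dd t$, which gives \eqref{eq:mass}. On these two sides, $\arg w=\pm\vartheta$ and $\eta\gtrsim s\mp\tau$, respectively. On the first side $|w-\ee^{\ii\vartheta}|=\eta$, and on the second $|w-\ee^{\ii\vartheta}|\le\eta+2|\vartheta|$. This proves \eqref{eq:supp} again.

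Now $1-\cosh\tau/\cosh s\le s(s-\tau)$ and $1-\sinh\tau/\sinh s\lesssim H(s-\tau)$. So \eqref{eq:coord} and \eqref{eq:supp} give
\[
|x-g_1|\lesssim s+|\vartheta|,\qquad
\xi_3^2\lesssim s\eta(1+H|\vartheta|)^2,\qquad
|b_g(x)-\ee^{\ii\vartheta}|\lesssim\eta(1+H|\vartheta|).
\]
With $V=(1+c\eta)(1+H|1-w|)$, it follows that
\[
\an x_g\lesssim V,\qquad |w-b_g(x)|\lesssim V/c .
\]
Since $|b_g|\le1$ and $|b_g(x)^2-b_g(x_0)^2|\le|x-x_0||x+x_0|=2|x\times x_0|$, we obtain
\[
|w^{2jH}-b_g(x_0)^{2jH}|\lesssim jV\big(\kappa^{-1}+H|x\times x_0|\big).
\]
Finally, the coefficients of $(1-w)^{20}A(w)$ are differences of $a$ of order $20$. Therefore
\[
|A(w)|\lesssim H|w|^{c/2}(1+H|1-w|)^{-20}\lesssim H|w|^{c/4}V^{-20}.
\]
Multiply the last two estimates and integrate, using \eqref{eq:mass}.
\end{proof}

We need the regularity of positive quadrature rules \cite{Reimer}: every cap of radius $1/c$ has $\nu$-measure $O(c^{-2})$. To see this, apply the rule to the polynomial
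\[
\Big(\frac{\sin((c+1)d/2)}{(c+1)\sin(d/2)}\Big)^4,
\]
where $d$ is the geodesic distance from the center of the cap. It has degree $2c$ and mean $O(c^{-2})$, and it is $\gtrsim1$ on the cap. Averaging over caps gives
\begin{equation}\label{eq:reg}
\int F\dd\nu\lesssim\int F\dd\sigma
\end{equation}
for every positive $F$ that varies by at most an absolute factor on each such cap.

\begin{lemma}\label{lem:int}
For $x,y\in\Sp$ and $g'\in SO(3)$,
\begin{gather}
\int\an x_g^{-4}\dd g\lesssim\frac1{HT},\qquad
\int\an z_{g'}^{-4}\dd(\sigma+\nu)(z)\lesssim\frac1{HT},\label{eq:I1}\\
|x\times y|\int\an x_g^{-4}\an y_g^{-4}\dd g\lesssim\frac1{HT^2},\label{eq:I2}\\
\int\an x_g^{-4}\big(1+\sqrt\kappa\,|g_3\times y|\big)^{-2}\dd g\lesssim\frac1{T^2}.\label{eq:I3}
\end{gather}
\end{lemma}

\begin{proof}
We have $\an x_g^{-4}\le(1+H|x-g_1|)^{-2}(1+T|x\cdot g_3|)^{-2}$. For fixed $g_3$, the mean of the first factor over $g_1\perp g_3$ is $O(1/H)$. It remains to integrate over $g_3\in\Sp$. For $a,b>0$,
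\begin{gather*}
\sigma\{|g_3\cdot x|\le a\}\le a,\qquad
\sigma\{|g_3\cdot x|\le a,\ |g_3\times y|\le b\}\lesssim ab,\\
|x\times y|\;\sigma\{|g_3\cdot x|\le a,\ |g_3\cdot y|\le b\}\lesssim ab .
\end{gather*}
These follow by slicing along the circles on which $g_3\cdot x$ is constant, taking $a\le b$ by symmetry in the last one. Summing over dyadic $a$ and $b$ proves the three bounds for integrals over $g$. By rotation invariance, the integral against $\sigma$ in \eqref{eq:I1} equals the first integral there. The integral against $\nu$ is covered by \eqref{eq:reg}, because $H\le T\le c$.
\end{proof}

Fix the evaluation point $y\in\Sp$. For a function $\beta$ on $SO(3)$ and a function $F$ on $\Sp$, put
\[
\|\beta\|_*=T^2\int|\beta(g)|\,\an y_g^{-4}\dd g,\qquad
\mathcal E(F)=\int F\dd\sigma-\int F\dd\nu .
\]
The norm $\|\cdot\|_*$ measures the packets that pass near $y$. The next lemma will show that aliasing is bounded in this norm. The reason is that the rule nearly integrates the product of two packets that cross at an angle, even when its degree is somewhat above $2c$.

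\begin{lemma}\label{lem:alias}
Let $A$ and $A'$ be admissible, with $\deg A\le c$. Suppose that the exponents in $A'$ lie in $[c+(j-2)H,\,c+jH]$ for an integer $1\le j\le\kappa/30$. Then, for every $g'$,
\[
\big\|g\mapsto\mathcal E\big(\Psi_g[A]\,\Psi_{g'}[A']\big)\big\|_*\lesssim\frac{j^6}{HT}\,\an y_{g'}^{-4}.
\]
\end{lemma}

\begin{proof}
Put $\alpha=|g_3\times g_3'|$. We first show that
\begin{equation}\label{eq:angle}
\big|\mathcal E\big(\Psi_g[A]\Psi_{g'}[A']\big)\big|
\lesssim\frac{j^6}{(1+\sqrt\kappa\,\alpha)^6}\int\an x_g^{-8}\an x_{g'}^{-8}\dd(\sigma+\nu)(x).
\end{equation}
If $\sqrt\kappa\,\alpha\le1$, this follows from Lemma~\ref{lem:packet} with $r=0$. Otherwise, let $x_0=(g_3\times g_3')/\alpha$ and
\[
A''(w)=w^{-12jH}A'(w)\big(w^{2jH}-b_{g'}(x_0)^{2jH}\big)^6 .
\]
The polynomial $w^{-12jH}A'$ is admissible, since its exponents are at least $c-13jH\ge c/2$. Moreover $\deg(A''-A')\le c$. By exactness, replacing $A'$ by $A''$ does not change the left side of \eqref{eq:angle}. Next,
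\[
\alpha|x\times x_0|=|(x\cdot g_3')g_3-(x\cdot g_3)g_3'|\le\big(\an x_g+\an x_{g'}\big)/T,
\]
so $\kappa^{-1}+H|x\times x_0|\lesssim\an x_g\an x_{g'}/(\sqrt\kappa\,\alpha)$. Lemma~\ref{lem:packet}, with $r=0$ for $A$ and $r=6$ for $A''$, now gives \eqref{eq:angle}.

For one choice of sign, $|g_3'\pm g_3|\le\sqrt2\,\alpha$. Hence
\[
|y\cdot g_3'|\le|x\cdot g_3'|+|x\cdot g_3|+|y\cdot g_3|+\sqrt2\,\alpha|y-x|.
\]
Also $|y-g_1'|\le|y-x|+|x-g_1'|$ and $H|y-x|\le\an x_g+\an y_g$. Together these give
\[
\an y_{g'}\lesssim(1+\sqrt\kappa\,\alpha)\,\an y_g\an x_g\an x_{g'} .
\]
By \eqref{eq:angle}, the norm in the lemma is therefore at most
\[
Cj^6\an y_{g'}^{-4}\,T^2\iint(1+\sqrt\kappa\,\alpha)^{-2}\an x_g^{-4}\an x_{g'}^{-4}\dd g\dd(\sigma+\nu)(x).
\]
Apply \eqref{eq:I3} and then \eqref{eq:I1}.
\end{proof}

\subsection{The factor $\gamma_2$}

\begin{proof}[Completion of the proof of Proposition~\ref{prop}]
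We first prove that there is an absolute constant $\kappa_0\ge60$ such that
\begin{equation}\label{eq:almost}
|e(y)|\le(c+1+qH)\|e\|_\nu+\frac{CH}{\sqrt\kappa}\,\rho^{c+1}\qquad\text{if }\kappa\ge\kappa_0 .
\end{equation}
We split the degrees into blocks. The packet coefficients of $\mu$ grow at most linearly from block to block, while the quadrature rule bounds the blocks below degree $c$ by the data and a small multiple of the blocks above it. These two facts together bound all blocks near degree $c$.

\medskip\noindent\emph{Step 1: decomposition.}
Fix a smooth real function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\chi(t-k)^2=1$. Put
\[
\chi_k(l)=\chi\Big(\frac{l-c-1}H-k+1\Big),\qquad F^{(k)}=\sum_{l\ge0}\chi_k(l)^2F_l .
\]
The degrees in block $k$ satisfy $c+(k-2)H+2\le l\le c+kH$. Let $J=\lfloor\kappa/30\rfloor$. For $|k|\le J$, these degrees lie in $[c/2,2c]$.

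The addition theorem gives $\|p_{l,g}\|_\sigma^2=\lambda(l)/(2l+1)$, where
\[
\lambda(l)=\ee^{-2ls}P_l(\cosh2s)=\frac1\pi\int_0^\pi\Big(\cos^2\frac\varphi2+\ee^{-4s}\sin^2\frac\varphi2\Big)^l\dd\varphi .
\]
For real $l\in[c/2,2c]$, the integral shows that $\lambda\asymp\kappa^{-1/2}$ and $|\mathrm d^r\lambda/\mathrm dl^r|\le(4s)^r\lambda$. Schur orthogonality gives
\begin{equation}\label{eq:schur}
\int p_{l,g}(x)\overline{p_{l',g}(x')}\dd g=\delta_{ll'}\frac{\lambda(l)}{2l+1}P_l(x\cdot x').
\end{equation}

For $|k|\le J$, let $\Psi_{k,g}$, $\Phi_{k,g}$ and $\Theta_{k,g}$ be the packets $\Psi_g[A]$ whose coefficients $a(l)$ are, respectively,
\[
\chi_k(l),\qquad
\chi_k(l)\frac{2l+1}{c}\rho^{c+kH-l},\qquad
\chi_k(l)\frac{2l+1}{c\sqrt\kappa\,\lambda(l)}\rho^{l-c-kH}.
\]
All three are admissible. For $H\ge2$, this follows by differentiating in $l$, since $\log(1/\rho)\le2/H$. For $H=1$, each sequence has one nonzero entry, at $l=c+k$, and that entry is $O(1)$. By \eqref{eq:schur}, for real $F$,
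\begin{equation}\label{eq:recon}
F^{(k)}=H^2T\int\overline{\mathcal T_kF(g)}\;\Theta_{k,g}\dd g,
\qquad\text{where}\quad \mathcal T_kF(g)=c\int F\,\Phi_{k,g}\dd\sigma .
\end{equation}
Lemma~\ref{lem:packet} then gives
\begin{equation}\label{eq:eval}
|F^{(k)}(y)|\lesssim\frac H{\sqrt\kappa}\,\|\mathcal T_kF\|_* .
\end{equation}
Also by \eqref{eq:schur}, $\int|\mathcal T_kF|^2\dd g\lesssim\sqrt\kappa\,H^{-2}\sum_{\chi_k(l)\ne0}\|F_l\|_\sigma^2$. The Cauchy--Schwarz inequality and \eqref{eq:I1} thus give
\begin{equation}\label{eq:data}
\|\mathcal T_kF\|_*\lesssim\kappa\Big(\sum_{\chi_k(l)\ne0}\|F_l\|_\sigma^2\Big)^{1/2}.
\end{equation}
For the function $e$ in \eqref{eq:mu}, we have
\[
\mathcal T_ke=\rho^cq^k\beta_k,\qquad \beta_k(g)=\int\Psi_{k,g}\dd\mu .
\]
We write $m_k=\|\beta_k\|_*$.

\medskip\noindent\emph{Step 2: linear growth.}
The polynomial that defines $\Psi_{k,g}$ is $w^{2H}$ times the one that defines $\Psi_{k-2,g}$. Lemma~\ref{lem:packet} with $r=j=1$ and $x_0=y$, together with $|b_g(y)|\le1$, gives
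\[
|\beta_k(g)|\le|\beta_{k-2}(g)|+C\int\big(\kappa^{-1}+H|x\times y|\big)\an x_g^{-4}\dd|\mu|(x).
\]
By \eqref{eq:I1} and \eqref{eq:I2},
\begin{equation}\label{eq:growth}
m_k\le m_{k-2}+C,\qquad -J+2\le k\le J .
\end{equation}

\medskip\noindent\emph{Step 3: aliasing.}
Let $\tilde e=\sum_{k\le J}e^{(k)}$ and $f=L\tilde e$. The functions $e$ and $\tilde e$ agree in all degrees up to $c$. For $-J\le k\le0$, \eqref{eq:L} and exactness give
\[
\mathcal T_k(e-f)(g)=c\,\mathcal E(\tilde e\,\Phi_{k,g})=c\sum_{-k<j\le J}\mathcal E\big(e^{(j)}\Phi_{k,g}\big).
\]
Insert \eqref{eq:recon} for $e^{(j)}$ and apply Lemma~\ref{lem:alias}. Since $c\cdot H^2T/(HT)=T^2$, we get
\begin{equation}\label{eq:alias}
\|\mathcal T_k(e-f)\|_*\lesssim\rho^c\sum_{-k<j\le J}j^6q^jm_j .
\end{equation}
For $k\le-J$, exactness gives $e^{(k)}=f^{(k)}$. Hence
\[
\tilde e=\sum_{k\le0}f^{(k)}+\sum_{-J<k\le0}(e-f)^{(k)}+\sum_{j=1}^Je^{(j)},
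\]
and \eqref{eq:eval} and \eqref{eq:alias} yield
\begin{equation}\label{eq:assemble}
|\tilde e(y)|\le\sum_{l\le c}\sqrt{2l+1}\,\|f_l\|_\sigma+\frac{CH\rho^c}{\sqrt\kappa}\sum_{j=1}^Jj^7q^jm_j .
\end{equation}

\medskip\noindent\emph{Step 4: closing the estimate.}
Let $k_0\ge1$ be an integer to be chosen, and put $\kappa_0=30(k_0+2)$. The constants $C$ in this step do not depend on $k_0$. Let $I$ be the set of degrees in blocks $-k_0$ and $-k_0-1$, and put
\[
m=\max(m_{-k_0},m_{-k_0-1}),\qquad \epsilon_I^2=\sum_{l\in I}\|f_l\|_\sigma^2 .
\]
By \eqref{eq:growth}, $m_j\le m+C(j+k_0)$ for $1\le j\le J$. Apply \eqref{eq:data} to $f$ and \eqref{eq:alias} to $e-f$ in the two blocks above. This gives
\[
m\le Cq^{k_0}\rho^{-c}\kappa\,\epsilon_I+C\sum_{j>k_0}j^6q^j(m+j).
\]
Since $q\le\ee^{-1/2}$, the last term is at most $(m+1)/2$ once $k_0$ exceeds an absolute constant. Then $m\le Cq^{k_0}\rho^{-c}\kappa\,\epsilon_I+1$. As $\sum_{j\ge1}j^8q^j\lesssim q\le\rho$, \eqref{eq:assemble} becomes
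\[
|\tilde e(y)|\le\sum_{l\le c}\sqrt{2l+1}\,\|f_l\|_\sigma+Cq^{k_0+1}T\epsilon_I+\frac{Ck_0H}{\sqrt\kappa}\rho^{c+1}.
\]
Let $d_I=\sum_{l\in I}(2l+1)$, so that $d_I\lesssim T^2$. Split the sum into the degrees inside and outside $I$. By the Cauchy--Schwarz inequality, the first two terms are at most $\|f\|_\sigma$ times
\[
\Big((c+1)^2-d_I+\big(\sqrt{d_I}+Cq^{k_0+1}T\big)^2\Big)^{1/2}\le c+1+C'q^{k_0+1}H,
\]
with $C'$ absolute. Fix an absolute $k_0$ so large that also $C'\ee^{-k_0/2}\le1$. By \eqref{eq:L}, this proves \eqref{eq:almost} with $\tilde e$ in place of $e$.

\medskip\noindent\emph{Step 5: the blocks above $J$.}
For a finite sum $G(t)=\sum_l(2l+1)h(l)P_l(t)$, the three-term recurrence gives
\begin{equation}\label{eq:rec}
(1-t)G(t)=-\sum_l\big(l\,\Delta^2h(l-1)+\Delta h(l)\big)P_l(t),
\end{equation}
where $\Delta$ is the forward difference. For $k>J$, take $h(l)=\chi_k(l)^2\rho^l/(2l+1)$, so that $e^{(k)}(x')=\int G(x\cdot x')\dd\mu(x)$. The sum in \eqref{eq:rec} has $O(H)$ nonzero coefficients, each of size $O(\rho^cq^kH^{-2})$. Since $|P_l|\le1$,
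\[
|G(t)|\lesssim\frac{H\rho^cq^k}{1+H^2(1-t)} .
\]
Using \eqref{eq:reg} and Minkowski's inequality, and summing over $k>J$, we obtain
\[
|(e-\tilde e)(y)|\lesssim H\rho^{c+1}q^J,\qquad \|e-\tilde e\|_\nu\lesssim\rho^{c+1}q^J .
\]
Now $c+1+qH\lesssim H\kappa$ and $\kappa q^J\le\kappa\ee^{-J/2}\lesssim\kappa^{-1/2}$. So \eqref{eq:almost} holds for $e$.

\medskip\noindent\emph{Step 6: the coefficient $c+1$.}
Suppose $\kappa\ge\kappa_0+1$. The rule is also exact in degree $2(c-H)$, so \eqref{eq:almost} holds both for $c$ and for $c-H$. Add these two inequalities with weights $1-q$ and $q$. The coefficient of $\|e\|_\nu$ becomes exactly $c+1$. Since $q\rho^{c+1-H}=\rho^{c+1}$, the remaining term is at most
\[
\frac{CH}{\sqrt\kappa}\rho^{c+1}\lesssim\frac{1}{\sqrt{1+c(1-\rho)}}\cdot\frac{\rho^{c+1}}{1-\rho}.
\]

Suppose finally that $\kappa<\kappa_0+1$. Then $c(1-\rho)\lesssim1$, and it suffices to prove \eqref{eq:main} with an absolute constant in place of $\gamma$. If $H=1$, then $\gamma_1\le3$. If $H\ge2$, then $\rho^{c+1}\gtrsim1$, and the trivial bound $|e(y)|\le1/(1-\rho)$ is enough.
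\end{proof}

Taking the root mean square of \eqref{eq:main} over $Y_0$ gives the bound for the compressed block.

\begin{theorem}[Error bound for the proxy surface method]\label{thm:main}
Suppose that the equal-weight rule on $Y_p\subset\partial B(0,r_2)$ is exact for polynomials of degree at most $2c$, and that the ID \eqref{eq:proxy} satisfies $\|e_i(Y_p)\|_2\le\varepsilon\sqrt{|Y_p|}$. Then, for every finite $Y_0\subset\mathcal Y$, the $i$th row error of \eqref{eq:target} satisfies
\[
\frac{\|e_i(Y_0)\|_2}{\sqrt{|Y_0|}}\le(c+1)\varepsilon
+\frac{C_0}{\sqrt{1+c\,(1-r_1/r_2)}}\;\frac{1+\|u_i\|_1}{r_2-r_1}\Big(\frac{r_1}{r_2}\Big)^{c+1},
\]
where $C_0$ is an absolute constant. The factor $C_0/\sqrt{1+c(1-r_1/r_2)}$ may also be replaced by $\gamma_1$.
\end{theorem}

\section{Selection of $Y_p$}

If the entries of $U$ are bounded by $C_{\mathrm{qr}}$ and $|\Xr|\le|Y_p|$, then $W_i\le1+C_{\mathrm{qr}}\min(|X_0|,|Y_p|)$. Following \cite{XC}, one can balance the two terms of the bound by choosing $c$, and a rule of degree $2c$, such that
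\[
\gamma_1\,\frac{1+C_{\mathrm{qr}}\min(|X_0|,|Y_p|)}{r_2-r_1}\,\rho^{c+1}\le(c+1)\varepsilon .
\]
Every entry of the error in \eqref{eq:target} is then at most $2(c+1)\varepsilon$. We now ask whether other point sets give a better bound, and what can be said for other surfaces.

\subsection{Optimality among all point sets on the sphere}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $c\ge0$ be an integer and let $0<r_1<r_2$. Let $Y_p\subset\partial B(0,r_2)$ be any finite set with positive weights of sum $1$, with no exactness assumed. If \eqref{eq:main} holds with some $\gamma\ge0$ for all $X_0\subset\mathcal X$, all $\Xr\subset X_0$ and all $U$ with entries in $[-1,1]$, then
\[
\gamma\ge\frac{c_0}{\sqrt{1+c(1-\rho)}} .
\]
\end{theorem}

\begin{proof}
Take $r_2=1$, and let $H$ be as before. Every finite combination of point sources in $\mathcal X$ becomes an error function $e_i$ with $\|u_i\|_\infty\le1$ after division by a coefficient of largest modulus. We may approximate a continuous density on the sphere of radius $\rho$ by Riemann sums on slightly smaller spheres. Hence the hypothesis implies
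\begin{equation}\label{eq:hyp}
|e(y)|\le(c+1)\|e\|_\nu+2\gamma H\rho^{c+1}|\mu|(\Sp)
\end{equation}
for every $e$ of the form \eqref{eq:mu} in which $\mu$ has a continuous density, of any total variation.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
\[
\theta_l=\theta\Big(\frac{l-c}H\Big)\Big(1-\theta\Big(\frac{4(l+1)}H\Big)\Big),\qquad h(l)=(2l+1)\rho^{-l}\theta_l ,
\]
and let $G=\sum_l(2l+1)h(l)P_l$. For $y\in\Sp$, the measure $\mathrm d\mu=G(x\cdot y)\dd\sigma(x)$ has potential $e(x)=\sum_l(2l+1)\theta_lP_l(x\cdot y)$. Thus
\[
e(y)=\Sigma:=\sum_l(2l+1)\theta_l\ge(c+1+H)^2-\frac{H^2}4\ge\Big(c+1+\frac H2\Big)^2 .
\]
The mean of $\|e\|_\nu^2$ over $y$ is $\sum_l(2l+1)\theta_l^2\le\Sigma$. So for some $y$,
\begin{equation}\label{eq:gap}
e(y)-(c+1)\|e\|_\nu\ge\sqrt\Sigma\,\big(\sqrt\Sigma-c-1\big)\ge\frac{(c+H)H}4 .
\end{equation}

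It remains to bound the total variation of $\mu$. By \eqref{eq:rec}, the coefficient of $P_l$ in $(1+H^2(1-t))G(t)$ vanishes unless $H/4-2\le l\le c+2H$. In this range it is
\[
O\big((l+1)^2\rho^{-\min(l+1,\,c+1)}\big).
\]
For $H\ge2$, this follows from $|\Delta^rh(l)|\lesssim(l+H)H^{-r}\rho^{-l}$ for $r\le2$. For $H=1$, it holds because $h$ is supported on $l\le c+1$. The mean square of $(1+H^2(1-t))G(t)$ is therefore $O((c+H)^3H\rho^{-2c-2})$. The mean of $(1+H^2(1-t))^{-2}$ is at most $H^{-2}$. By the Cauchy--Schwarz inequality,
\[
|\mu|(\Sp)\lesssim(c+H)^{3/2}H^{-1/2}\rho^{-c-1}.
\]
Together with \eqref{eq:hyp} and \eqref{eq:gap}, this gives $\gamma\gtrsim\sqrt{H/(c+H)}$. Since $1/H\le2(1-\rho)$, the theorem follows.
\end{proof}

Thus, among bounds whose first term is $(c+1)\|e_i\|_\nu$, every positive rule of degree $2c$ is already as good as an arbitrarily fine discretization of $\Gamma$, up to an absolute constant. The theorem does not say that such rules have the fewest possible points.

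\subsection{Convex proxy surfaces}\label{sec:convex}

Implementations often place $Y_p$ on a box \cite{HG}, which \eqref{eq:old} and \eqref{eq:main} do not cover. For convex surfaces, a condition on the spacing of the points is sufficient. The proof adapts Beurling's sampling argument (see \cite{OU}) to the tangent lines of $\Gamma$.

\begin{theorem}[Convex surfaces]\label{thm:convex}
Let $\Omega\subset\mathbb R^3$ be bounded, open and convex. Let $\Gamma=\partial\Omega$ and $\mathcal Y=\mathbb R^3\setminus\Omega$, and let $X_0\subset\Omega$ have distance at least $D>0$ from $\Gamma$. Suppose that every point of $\Gamma$ is joined to a point of $Y_p$ by a path in $\Gamma$ of length at most $h$. If $0<\theta<\pi/2$ and $h\le\theta D$, then
\[
\sup_{y\in\mathcal Y}|e_i(y)|\le\frac2{\cos\theta}\|e_i(Y_p)\|_\infty
+\frac5{\cos^2\theta}\,\frac{W_i}D\,\frac{\ee^{-\theta D/h}}{\sqrt{\theta D/h}} .
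\]
\end{theorem}

\begin{proof}
Let $M=\sup_{\mathcal Y}|e_i|$ and $\xi=\theta/h$. On a line contained in $\mathcal Y$, with arc length $t$, the potential of each source has the form
\[
\frac1{\sqrt{(t-t_0)^2+b^2}}=\frac2\pi\int_0^\infty\mathrm K_0(b\omega)\cos\big(\omega(t-t_0)\big)\dd\omega,\qquad b\ge D.
\]
Here $\mathrm K_0$ is the modified Bessel function, and $0<\mathrm K_0(z)\le\sqrt{\pi/(2z)}\,\ee^{-z}$. Splitting the integral at $\xi$ gives $e_i=F+R$ on the line, where $F$ is real and of exponential type at most $\xi$. Since $\xi D\ge1$,
\[
\sqrt{R^2+(R'/\xi)^2}\le W_i\sqrt{\frac2{\pi\xi D}}\int_\xi^\infty\sqrt{\frac\omega\xi}\,\ee^{-D\omega}\dd\omega
\le E:=\frac65\,\frac{W_i\,\ee^{-\xi D}}{D\sqrt{\xi D}} .
\]
The Duffin--Schaeffer inequality \cite[\S11.4]{Boas} states that $F^2+(F'/\xi)^2\le\sup F^2$ on the real line. As $\sup|F|\le M+E$, we obtain
\begin{equation}\label{eq:DS}
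e_i^2+(e_i'/\xi)^2\le(M+2E)^2 .
\end{equation}

By the maximum principle, and after changing the sign of $e_i$ if needed, $e_i=M$ at some point of $\Gamma$. Join this point to some $y_j\in Y_p$ by a unit speed path in $\Gamma$ of length at most $h$. At almost every time, the tangent line of the path lies in a supporting plane of $\Omega$, and hence in $\mathcal Y$. By \eqref{eq:DS}, $\arccos(e_i/(M+2E))$ changes by at most $\xi h=\theta$ along the path. Therefore
\begin{align*}
e_i(y_j)&\ge M\cos\theta-2\sqrt{E(M+E)}\,\sin\theta\\
&\ge M\cos\theta-\frac{\cos\theta}2(M+E)-\frac{2\sin^2\theta}{\cos\theta}E .
\end{align*}
This gives $M\le2e_i(y_j)/\cos\theta+(1+4\tan^2\theta)E$, and the theorem follows.
\end{proof}

For example, take $\theta=\pi/3$, a cube of side $\ell$, and $0<\delta<1/2$. A uniform grid of $O((\ell/D)^2\log^2(1/\delta))$ points on its faces guarantees $|e_i(y)|\le4\|e_i(Y_p)\|_\infty+\delta W_i/D$ for all $y\in\mathcal Y$.

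\section{An explicit example}

We return to concentric spheres. The following example shows that, for fixed $\rho$, the second term of Theorem~\ref{thm:main} is attained up to a constant by an ID that has no error at the proxy points.

Let $n=c+1$. Choose distinct $t_1,\dots,t_m\in(-1,1)$ that form an equal-weight rule of degree $2c$ on $[-1,1]$. Such nodes exist by \cite{SZ}. Let $Y_p$ consist of the points of $\Gamma$ with heights $r_2t_j$ and longitudes $(2k+1)\pi/(2n)$, $0\le k<2n$. This product rule has equal weights and degree $2c$.

For $0<r<r_1$, let $X_0$ consist of the $2n$ points
\[
x_k=r\big(\cos(k\pi/n),\sin(k\pi/n),0\big),\qquad 0\le k<2n.
\]
Take $\Xr=X_0\setminus\{x_0\}$, and choose the entries of $u_0$ to be $\pm1$ so that
\[
e_0(y)=\sum_{k=0}^{2n-1}(-1)^kK(x_k,y),\qquad W_0=1+|\Xr|\,\|u_0\|_\infty=2n .
\]
This function is odd under reflection in each meridian plane that contains proxy points. Hence $e_0(Y_p)=0$, and the ID \eqref{eq:proxy} is exact.

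Now take $y=(r_2,0,0)$. With $t=r/r_2$ and $a_j=4^{-j}\binom{2j}j$,
\[
r_2K(x_k,y)=|1-t\ee^{\ii k\pi/n}|^{-1}=\sum_{j,j'\ge0}a_ja_{j'}t^{j+j'}\ee^{\ii(j-j')k\pi/n}.
\]
The alternating sum over $k$ keeps the terms with $j-j'\equiv n\pmod{2n}$, all with positive sign. Keeping only $(j,j')=(n,0)$ and $(0,n)$, and using $a_n\ge1/(2\sqrt n)$, we get
\[
e_0(y)\ge\frac1{\sqrt{c+1}}\,\frac{W_0}{r_2}\Big(\frac r{r_2}\Big)^{c+1}.
\]
As $r\to r_1$, this matches the second term of Theorem~\ref{thm:main} up to a factor that depends only on $\rho$.

\section{Conclusion}

For concentric spheres and positive quadrature rules of degree $2c$, the factor $c+2$ in the error bound of Xing and Chow can be replaced by a constant multiple of $(1+c(1-r_1/r_2))^{-1/2}$. With the coefficient of the proxy error held at $c+1$, this is optimal up to an absolute constant for all $c$, $r_1$ and $r_2$, and among all point sets on the proxy sphere. The best value of the constant is not determined here, and the explicit factor $\gamma_1$ is the one to use in computations. On convex proxy surfaces, any sufficiently dense point set gives an exponentially small additive error with a constant amplification of the maximum proxy error.

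\end{document}
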